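# Target–Aware Adaptive Importance Sampling: How to Prove the Fast Rates Without a Taylor Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Rainforth et al. (2020) estimate a posterior expectation by combining three adaptive importance samplers. Their main convergence theorem bounds the mean squared error (MSE), up to asymptotically dominated terms, by an explicit quantity that can decay as fast as $\mathcal O(1/N^2)$. We derive this bound, with the same hypotheses and constants, from one exact identity, the additivity of variance, and Chebyshev's inequality. No series expansion or bias calculation is needed. As in the original argument, the dominated terms are set aside before expectations are taken. We show that some such qualification is unavoidable: read as a bound on the exact MSE, the theorem is false. One further estimate proves that reading too, under two conditions on the denominator, neither of which can be deleted.

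**Keywords:** Bayesian inference, adaptive importance sampling, ratio estimators, convergence rates

## 1. Introduction

A posterior expectation is a ratio of integrals. Target-aware Bayesian inference (Goliński et al., 2019; Rainforth et al., 2020) assigns separate samplers to the denominator and to the positive and negative parts of the numerator. If each sampler adapts towards its zero-variance proposal, the error can decay faster than the usual Monte Carlo rate. Theorem 4 of Rainforth et al. (2020) quantifies this for *target-aware adaptive importance sampling* (TAAIS). We take it as the main theorem of that paper, and return to the other two in Section 3.3.

The published proof expands the reciprocal of the denominator to second order and splits the MSE into bias and variance. It approximates each, evaluates a sum by the Euler–Maclaurin formula, and finally discards the bias. We show that these steps can be avoided. Multiplied by the denominator, the error is *exactly* a sum of uncorrelated, centered terms, and the desired bound is a bound on the variance of that sum.

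This also exposes an ambiguity in the statement. Its dominated terms may be understood as negligible in probability, as is customary with the delta method, or as negligible in expectation. We prove the first version in full. The second cannot be proved as it stands, because it is false, and we prove a corrected form of it.

Section 2 recalls the setting and the claim. Section 3 gives the short proof and discusses related work. Section 4 treats the exact MSE, with the counterexamples deferred to Appendix A.

## 2. Background

### 2.1. Problem Setting

Let $p(x,y)$ be a joint density with $y$ fixed, and let $f^\pm=\max(\pm f,0)$. The goal is to estimate

$$
\mu:=\mathbb E_{p(x|y)}[f(x)]=\frac{E_1^+-E_1^-}{E_2},\qquad E_1^\pm:=\int f^\pm(x)p(x,y)\,dx,\qquad E_2:=\int p(x,y)\,dx,
$$

where the integrals are finite and $E_2>0$. TAAIS generates three sequences of importance weights and returns

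$$
\hat\mu:=\frac{\hat Z_1^+-\hat Z_1^-}{\hat Z_2},\qquad 
\hat Z_1^+:=\frac1N\sum_{n=1}^N w_{1,n}^+,\quad 
\hat Z_1^-:=\frac1K\sum_{k=1}^K w_{1,k}^-,\quad 
\hat Z_2:=\frac1M\sum_{m=1}^M w_{2,m}.
$$

We count the error as infinite when $\hat Z_2=0$. The hypotheses of Rainforth et al. (2020, Theorem 4) are as follows.

- **(H1)** The three sequences are independent of one another.
- **(H2)** The weights are valid: they are non-negative, have means $E_1^+$, $E_1^-$, and $E_2$ respectively, and are uncorrelated within each sequence.
- **(H3)** There are constants $s_1^+,s_1^-,s_2,a,b,c>0$ such that, for all $n,k,m\ge1$,

$$
\operatorname{Var}[w_{1,n}^+]\le s_1^+n^{-a},\qquad \operatorname{Var}[w_{1,k}^-]\le s_1^-k^{-b},\qquad \operatorname{Var}[w_{2,m}]\le s_2m^{-c}.
$$

Adaptation generally makes the weights in a sequence dependent. They remain uncorrelated because each has the correct mean conditionally on the earlier samples.

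### 2.2. The Convergence Claim

With $\eta$ the Euler–Mascheroni constant and $\zeta$ the Riemann zeta function, define

$$
B:=\frac1{E_2^2}\left(\frac{s_1^+}{N^2}h(a,N)+\frac{s_1^-}{K^2}h(b,K)+\frac{\mu^2s_2}{M^2}h(c,M)\right),\qquad
h(\alpha,n):=\begin{cases}n^{1-\alpha}/(1-\alpha),&0<\alpha<1,\\ \log n+\eta,&\alpha=1,\\ \zeta(\alpha),&\alpha>1.\end{cases}
$$

Note that $h>1/2$ throughout. The claim is that, under (H1)–(H3),

$$
\mathbb E[(\hat\mu-\mu)^2]\le B+\text{asymptotically dominated terms}. \tag{1}
$$

All our limits are taken as $n_*:=\min(N,K,M)\to\infty$, with no restriction on the relative sizes of $N$, $K$, and $M$.

## 3. A Direct Proof

### 3.1. The Problem with Expanding the Ratio

The original proof of (1) drops the higher-order terms of a random expansion and computes the moments of what remains. The expectations of the dropped terms are not bounded. The quantity being controlled is thus the *asymptotic MSE*: the second moment of the leading, linear part of the error. This need not be close to the *exact MSE*, $\mathbb E[(\hat\mu-\mu)^2]$, because the expansion gives no information when $\hat Z_2$ is near zero.

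### 3.2. Clearing the Denominator

Instead of expanding, put

$$
L:=\frac{\hat Z_1^+-\hat Z_1^--\mu\hat Z_2}{E_2},\qquad D:=\frac{\hat Z_2}{E_2}.
$$

Whenever $D>0$, we have the identity

$$
\hat\mu-\mu=L/D. \tag{2}
$$

For $M\ge2$, write $\varepsilon:=M^{-1/3}$ and $G:=\{D\ge1-\varepsilon\}$.

**Theorem 1** *Assume (H1)–(H3). Then the asymptotic MSE satisfies (1), in that*

$$
\hat\mu-\mu=L\,(1+o_P(1))\qquad\text{and}\qquad \mathbb E[L^2]\le(1+2/n_*)\,B, \tag{3}
$$

*where $o_P(1)$ tends to zero in probability. The actual squared error obeys the same bound outside an event of vanishing probability:*

$$
\mathbb E[(\hat\mu-\mu)^2\,\mathbb I_G]\le\frac{1+2/n_*}{(1-\varepsilon)^2}\,B,\qquad \mathbb P(G^c)\le\frac{s_2\,\varepsilon}{E_2^2}. \tag{4}
$$

**Proof** By the definition of $\mu$, the variable $L$ has mean zero. It is a linear combination of uncorrelated weights, so (H3) gives

$$
\mathbb E[L^2]\le\frac1{E_2^2}\left(\frac{s_1^+}{N^2}\sum_{n=1}^Nn^{-a}+\frac{s_1^-}{K^2}\sum_{k=1}^Kk^{-b}+\frac{\mu^2s_2}{M^2}\sum_{m=1}^Mm^{-c}\right).
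$$

The inequality in (3) follows because $\sum_{j=1}^n j^{-\alpha}\le(1+2/n)h(\alpha,n)$. Indeed, the sum is at most $\int_0^nt^{-\alpha}dt$ if $\alpha<1$, and at most $\zeta(\alpha)$ if $\alpha>1$. If $\alpha=1$, it is at most $\log n+\eta+1/n$, since $\sum_{j\le n}1/j-\log(n+1)$ increases to $\eta$.

Next, $D$ has mean one and variance at most $s_2/(E_2^2M)$, so Chebyshev's inequality gives $\mathbb P(|D-1|>\varepsilon)\le s_2\varepsilon/E_2^2$. The remaining claims now follow from (2), as $1/D\to1$ in probability and $1/D\le1/(1-\varepsilon)$ on $G$. ■

**Remark 2** *If $M\propto K\propto N$ and $a=b=c$, then $B$ is $\mathcal O(N^{-1-a})$ for $a<1$, $\mathcal O(N^{-2}\log N)$ for $a=1$, and $\mathcal O(N^{-2})$ for $a>1$. These are the three rates of Rainforth et al. (2020, Remark 5).*

### 3.3. Discussion

The only part of the original argument that we retain is the summation of the weight variances. There is no remainder to discard because (2) is exact, and no bias to estimate because $L$ is centered. The finite-sample statement (4) comes at no extra cost.

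The same identity covers the other two theorems of Rainforth et al. (2020). With optimal proposals, every weight equals its mean, so $L=0$ and $D=1$. This is the exactness asserted by their Theorem 1. For non-adaptive estimators of the numerator and denominator, with standard deviations $\sigma_1,\sigma_2$ and correlation $\rho$, we again have $D\to1$ in probability, while

$$
\mathbb E[L^2]=\frac{\sigma_1^2-2\mu\rho\sigma_1\sigma_2+\mu^2\sigma_2^2}{E_2^2}.
$$

Substituting $\sigma_1=\kappa\mu\sigma_2$ gives the asymptotic MSE in their Theorem 2.

### 3.4. Related Work

The estimator and the bound $B$ are due to Rainforth et al. (2020), whose proof of (1) is the only earlier one we know of. The individual ingredients of our argument are classical.

Working with the numerator minus $\mu$ times the denominator is the device of Fieller (1954). Owen (2025) uses it to construct importance samplers whose variance can approach zero, and cautions that an asymptotic variance need not describe the true variance. The martingale structure of adaptive weights is used by Portier and Delyon (2018). Owen and Zhou (2019) study linear combinations of uncorrelated estimates whose variances decay polynomially.

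The closest work on the exact MSE is that of Branchini and Elvira (2024). They record (2) for two-proposal estimators with i.i.d. samples. In their Section S2.4, they obtain an MSE expansion under a negative moment assumption, by bounding inverse powers of the denominator and expanding $x^{-2}$ about one. Deligiannidis et al. (2024, Theorem 2.1) use a negative moment to identify the asymptotic bias of self-normalized importance sampling. Neither result covers adaptive weights.

In the next section we instead use the lower-tail argument of Maurer (2003), reproduced in full. Exponential inequalities were previously used to control inverse moments by Wu et al. (2009).

## 4. The Exact Mean Squared Error

### 4.1. Removing the Exceptional Event

To pass from (4) to the exact MSE, we need only bound the contribution of $G^c$. Write $U_m:=w_{2,m}/E_2$, $S_m:=U_1+\dots+U_m$, and $\mathcal F_m:=\sigma(U_1,\dots,U_m)$, so that $D=S_M/M$.

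**Theorem 3** *Assume (H1)–(H3), and suppose that*

1. *for some constant $C$ and every $m$, almost surely $\mathbb E[U_m|\mathcal F_{m-1}]=1$ and $\mathbb E[U_m^2|\mathcal F_{m-1}]\le C$;*
2. *$\mathbb E[S_r^{-2}]<\infty$ for some $r\ge1$.*

*Then $\mathbb E[(\hat\mu-\mu)^2]\le(1+o(1))\,B$.*

**Proof** Let $M>r$ and $\lambda:=\varepsilon/C$. Jensen's inequality gives $C\ge1$, so $\lambda\le1$. Since $e^{-t}\le1-t+t^2/2$ for $t\ge0$,

$$
\mathbb E[e^{-\lambda U_m}|\mathcal F_{m-1}]\le1-\lambda+C\lambda^2/2\le e^{-\lambda(1-\varepsilon/2)}.
$$

On $G^c$ we have $S_M-S_r<(1-\varepsilon)M$. Applying Markov's inequality to $e^{-\lambda(S_M-S_r)}$ and conditioning successively, we obtain

$$
\mathbb P(G^c|\mathcal F_r)\le e^{\lambda(1-\varepsilon)M-\lambda(1-\varepsilon/2)(M-r)}\le e^{\,r-M^{1/3}/(2C)}.
$$

As $D\ge S_r/M$, it follows that

$$
\mathbb E[D^{-2}\,\mathbb I_{G^c}]\le M^2\,\mathbb E[S_r^{-2}]\,e^{\,r-M^{1/3}/(2C)}=o(M^{-2}). \tag{5}
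$$

Now let $v:=\operatorname{Var}[\hat Z_1^+-\hat Z_1^-]/E_2^2$. By (H1) and (H2),

$$
\mathbb E[L^2|D]=v+\mu^2(1-D)^2, \tag{6}
$$

which is at most $v+\mu^2$ on $G^c$. Here $v\le\mathbb E[L^2]\le3B$, and $\mu^2\le2E_2^2M^2B/s_2$ because $h>1/2$. Hence (2) and (5) give

$$
\mathbb E[(\hat\mu-\mu)^2\,\mathbb I_{G^c}]\le\mathcal O(M^2B)\cdot o(M^{-2})=o(B).
$$

Adding this to (4) completes the proof. ■

**Remark 4** *The original proof treats the weights within a sequence as independent. If the denominator weights are mutually independent, Condition 1 holds automatically with $C=1+s_2/E_2^2$. Condition 2 is necessary whenever $\mu\ne0$, because (6) gives*

$$
\mathbb E[(\hat\mu-\mu)^2]\ge\tfrac14\mu^2\,\mathbb E[D^{-2}\,\mathbb I(D\le1/2)].
$$

*Thus, for independent weights and $\mu\neq0$, either the exact MSE is infinite at every sample size, or it satisfies (1).*

### 4.2. Why Extra Conditions Are Needed

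Neither condition can be deleted from Theorem 3.

**Proposition 5** *There are importance samplers satisfying (H1)–(H3) with each of the following behaviors.*

*(a) For any prescribed $c>0$, the denominator weights are independent, strictly positive, and bounded, but the exact MSE is infinite at every sample size.*

*(b) With $c=1$, Condition 2 holds and the exact MSE is always finite, but it does not tend to zero.*

**Proof** See Appendix A. ■

## 5. Conclusions

Once the denominator is cleared, the TAAIS convergence theorem is a variance calculation for a sum of uncorrelated terms. This gives the asymptotic MSE bound under the original hypotheses and with the original constants. Those hypotheses do not control the exact MSE, since they allow the denominator to be too close to zero on rare events. Bounded conditional second moments and one finite inverse moment suffice to make these events negligible.

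## Appendix A. Proof of Proposition 5

In both examples, $f\equiv1$, $E_2=1$, and the numerator uses its optimal proposal. Thus $\hat Z_1^+=1$, $\hat Z_1^-=0$, $\mu=1$, and $\hat\mu=1/D$. Only the denominator sampler needs to be specified. Each of its proposals covers the support of the target, so each $U_m$ has mean one given the earlier samples, and (H2) holds.

### A.1. An Infinite Mean Squared Error

Take $p(x,y)=\phi(x)$, the standard normal density, and let $g$ be the standard Cauchy density. Draw the $x_m$ independently from

$$
q_m=\frac{\phi+m^{-c}g}{1+m^{-c}}.
$$

Then $0<U_m=\phi(x_m)/q_m(x_m)\le1+m^{-c}$. Hence $\mathbb E[U_m^2]\le(1+m^{-c})\,\mathbb E[U_m]$, which gives $\operatorname{Var}[U_m]\le m^{-c}$.

Fix $M$, and let $k_1,k_2>0$ denote constants depending only on $M$ and $c$. For $t\ge1$, the event that $x_1,\dots,x_M$ all lie in $[t,t+1]$ has probability at least $k_1t^{-2M}$, owing to the Cauchy components. On this event $D\le k_2t^2e^{-t^2/2}$, because $U_m\le(1+m^c)\phi(x_m)/g(x_m)$. Therefore

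$$
\mathbb E[D^{-2}]\ge k_1k_2^{-2}\,t^{-2M-4}e^{t^2}.
$$

Letting $t\to\infty$ shows that $\hat\mu=1/D$ is not square integrable. ■

### A.2. A Finite Mean Squared Error That Does Not Vanish

Take $p(x,y)=\mathbb I(0\le x\le1)$. Draw $x_1$ uniformly from $(0,1]$, so that $U_1=1$, and set $J:=x_1^{-1/2}$. For $m\ge2$, draw $x_m$ uniformly from $[0,J]$ if $m\le J$, and from $[0,1]$ otherwise, independently given $J$.

If $m\le J$, then $U_m$ equals $J$ with conditional probability $1/J$ and is otherwise zero. If $m>J$, then $U_m=1$. Thus, for $m\ge2$,

$$
\operatorname{Var}[U_m]=\mathbb E[(J-1)\,\mathbb I(J\ge m)]\le\int_0^{m^{-2}}x^{-1/2}\,dx=\frac2m,
$$

and (H3) holds with $c=1$. Since $S_1=1$, Condition 2 holds and $0<\hat\mu\le M$, so the MSE is finite.

For $M\ge2$, the event $\{J\ge M\}$ has probability $M^{-2}$. Given any such $J$, the weights $U_2,\dots,U_M$ all vanish with probability

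$$
(1-1/J)^{M-1}\ge(1-1/M)^{M-1}\ge1/e,
$$

in which case $\hat\mu=M$. Consequently,

$$
\mathbb E[(\hat\mu-\mu)^2]\ge\frac{(M-1)^2}{eM^2}\longrightarrow\frac1e,
$$

whereas $B\to0$. ■
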